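\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,booktabs,cite}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{FedShrink: Nonsmooth Convex Federated Learning with $\tilde O(d^{1/3}\eps^{-2/3})$ Aggregated Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) with secure aggregation, the server sees only the average of the clients' gradients. We ask how many such averages are needed to minimize a convex Lipschitz loss on $\R^d$ to normalized accuracy $\eps$, when the clients make one parallel batch of gradient evaluations per round, possibly at different points. Randomized smoothing uses $O(d^{1/4}\eps^{-1})$ rounds. The $\tilde O(d^{1/3}\eps^{-2/3})$-round methods of parallel optimization process individual gradients. We show that the average suffices. Our algorithm, FedShrink, scatters the clients at random and then shrinks their drift with client-specific learning rates of the kind used in FedAgg. It takes $O(d^{1/3}\eps^{-2/3}\log^{1/3}(1/\eps))$ rounds, provided each average is accurate to a small multiple of $\eps$. For this, $\tilde O(\eps^{-2})$ bounded gradients per round are enough. The dimension can be replaced by a squared Gaussian width, which gives $\tilde O(\eps^{-2/3})$ rounds for linear models. For losses of a given width in high dimension, the better of our bound and $\eps^{-2}$ is optimal up to logarithms among all randomized algorithms with polynomial batches. We also study deterministic servers whose clients are isotropic Gaussian outside a low-dimensional subspace, under inverse-polynomial aggregation error. In that class our rate is optimal up to logarithms for $d^{-1}\le\eps\le d^{-1/4}$, while common learning rates need $\tilde\Omega(d^{3/10}\eps^{-4/5})$ rounds for $d^{-7/8}\le\eps\le d^{-1/4}$.
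\end{abstract}

\section{Introduction}

Federated learning trains one model on data that stay with many clients \cite{fedavg}. Communication is slow, so the number of rounds is a principal cost. Moreover, the server often may not see any single client's message. Secure aggregation \cite{secagg} reveals only a sum, and an all-reduce in a data center likewise delivers only a sum. A round of gradient evaluations then produces one vector, the aggregated gradient.

Within a round, the clients' parameters usually differ. This \emph{client drift} is normally treated as an error \cite{scaffold}. The FedAgg method of Yuan and Wang \cite{fedagg} responds to it in an unusual way. All clients move along a common aggregated gradient, and each chooses its own scalar learning rate by penalizing its distance from the mean parameter. For a single epoch, the resulting rate is proportional to the inner product of the aggregated gradient with the client's deviation. The experiments in \cite{fedagg} show faster training. The convergence bounds there involve only the smallest and largest rates, however, and show no benefit from rates that differ. This leaves a basic question: \emph{can client-specific learning rates reduce the number of aggregated gradients that training requires?}

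We answer it for convex losses that need not be smooth. Let the loss be $P$-Lipschitz on $\R^d$, let the models we compete with have norm at most $Q$, and put $\kappa=PQ/\eps$. When all clients use the same point, the classical methods take $O(\min\{\kappa^2,d\log\kappa\})$ rounds \cite{ny}. Scattering the clients in a Gaussian cloud and moving the cloud as a whole takes $O(d^{1/4}\kappa)$ rounds \cite{dbw,scaman}. To our knowledge, these were the best bounds for one aggregated gradient per round. Bubeck \emph{et al.} \cite{bjlls} reached $\tilde O(d^{1/3}\kappa^{2/3})$ rounds, but their method and its successors keep the individual gradients and reweight them many times per round.

Our starting point is that drift is a resource. For a convex loss, a scattered population has a higher mean loss than its center. A learning rate of the FedAgg type releases this excess one direction at a time, and the release pays for a step that would otherwise be too long. Our contributions are the following.
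\begin{itemize}
\item \emph{Descent without smoothness:} We give a closed-form client-specific learning rate that contracts a Gaussian population. For every convex Lipschitz loss, contraction combined with a common step lowers the mean loss to first order in the aggregated gradient, up to a negligible term (Theorems~\ref{thm:rate} and \ref{thm:descent}).

\item \emph{Fewer rounds from averages alone:} FedShrink needs $O(d^{1/3}\kappa^{2/3}\log^{1/3}(8\kappa))$ aggregated gradients, each accurate to $\eps/(64Q)$ (Theorem~\ref{thm:main}). Only the global loss must be convex, and no similarity between clients is assumed. The gain over the earlier bounds for this feedback is polynomial when $\kappa=d^{\gamma}$ with $1/4<\gamma<1$. For linear models the factor $d^{1/3}$ disappears.

\item \emph{Optimality and a separation:} In terms of a Gaussian width of the loss, the better of FedShrink and subgradient descent is nearly optimal in high dimension, even against randomized algorithms that see polynomially many individual gradients per round (Theorem~\ref{thm:lower}). For the deterministic-server protocols of Definition~\ref{def:protocol}, we prove a nearly matching bound in dimension $d$ when $d^{1/4}\le\kappa\le d$. In the same class, common learning rates need $\tilde\Omega(d^{3/10}\kappa^{4/5})$ rounds when $d^{1/4}\le\kappa\le d^{7/8}$ (Theorem~\ref{thm:sep}).
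\end{itemize}

\begin{table}[t]
\caption{Rounds for $d^{1/4}\le\kappa\le d^{7/8}$, Omitting Logarithms}
\label{tab:rates}
\centering\scriptsize
\begin{tabular}{llll}
\toprule
Method & Feedback & Rounds & $\kappa=\sqrt d$\\
\midrule
Classical \cite{ny} & average & $\min\{\kappa^2,d\}$ & $d$\\
Smoothing \cite{dbw,scaman} & average & $d^{1/4}\kappa$ & $d^{3/4}$\\
Parallel \cite{bjlls,resque,jst} & individual & $d^{1/3}\kappa^{2/3}$ & $d^{2/3}$\\
\midrule
Common rates (Thm.~\ref{thm:sep}) & average & $\ge d^{3/10}\kappa^{4/5}$ & $\ge d^{7/10}$\\
FedShrink (Thm.~\ref{thm:main}) & average & $d^{1/3}\kappa^{2/3}$ & $d^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} compares the rates. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:model} states the model. Section~\ref{sec:rate} derives the learning rate and the algorithm. Sections~\ref{sec:conv} and \ref{sec:lower} give the upper and lower bounds, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

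\section{Related Work}\label{sec:related}

\subsection{Adaptive Learning Rates in FL}
Mukherjee \emph{et al.} \cite{mukherjee} and Kim \emph{et al.} \cite{kim} adapt each client's step to its own loss. Yuan and Wang \cite{fedagg} instead derive the step from two mean-field terms, the average gradient and the average parameter. Our local rule is their one-epoch rule in a changing metric. Liu \cite{ctp} averages gradients along a shared predicted path and sends one vector per round.

A different way to save rounds is to run many sequential gradient steps locally. If every local loss is convex and $G$-Lipschitz, this gives $O(GQ/\eps)$ rounds with $O((GQ/\eps)^2)$ sequential evaluations \cite{scaman}; see also \cite{arjevani}. In our model a round contains only one sequential evaluation.

\subsection{Smoothing and Parallel Convex Optimization}
Nemirovski \cite{nem94} proved lower bounds for rounds of parallel queries. Duchi \emph{et al.} \cite{dbw} accelerate a randomly smoothed loss. Scaman \emph{et al.} \cite{scaman} distribute that method, assuming only that the global loss is Lipschitz. Bubeck \emph{et al.} \cite{bjlls} build a model of the smoothed gradient on a small ball, and Carmon \emph{et al.} \cite{ball} develop acceleration with ball oracles. Carmon \emph{et al.} \cite{resque} and Jambulapati \emph{et al.} \cite{jst} keep the round bound of \cite{bjlls} while reducing the number of gradients and the computational depth.

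Diakonikolas and Guzm\'an \cite{dg} relate randomized smoothing to the mean width of subdifferentials. Karmarkar \emph{et al.} \cite{kos} solve matrix games with $\tilde O(\eps^{-2/3})$ matrix--vector products. Their result uses bilinear structure and is the closest relative of our bound for linear models.

\subsection{Cutting Planes and Rank-One Updates}
Several of our ingredients are classical. The covariance update has the form of Shor's space dilation \cite{shor} and of ensemble square-root filtering \cite{enkf}. Cutting through a centroid is the center-of-gravity method \cite{ny}, which Gilad-Bachrach \emph{et al.} \cite{bayes} analyze for log-concave priors. The averaging of two sequences follows Nesterov \cite{nesterov}. The choice between a descent step and a cut is as in bundle methods \cite{kiwiel}. Our stopping test is an accuracy certificate in the sense of Nemirovski \emph{et al.} \cite{cert}.

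The new element is that contraction of the population supplies the descent, while its cost is charged to the volume argument for the cuts. This removes the need for a local model of the loss, and hence for individual gradients.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Federated Learning Model}
Client $i\in\{1,\dots,N\}$ holds a loss $F_i:\R^d\to\R$, and the global loss is $F=\frac1N\sum_iF_i$. Throughout, $z\sim\cN(0,I)$, the norm $\|\cdot\|$ is Euclidean, and $\|g\|_\Sigma^2=g^\top\Sigma g$.

\begin{assumption}\label{as:convex}
(Global Regularity) $F$ is convex and $P$-Lipschitz on $\R^d$.
\end{assumption}

\begin{assumption}\label{as:local}
(Bounded Local Gradient) Each $F_i$ is $G$-Lipschitz. It need not be convex.
\end{assumption}

\begin{assumption}\label{as:width}
(Gaussian Width) A number $W\ge P$ satisfies $\E F(x+\rho z)\le F(x)+W\rho$ for all $x\in\R^d$ and $\rho>0$.
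\end{assumption}

Assumption~\ref{as:width} always holds with $W=P\sqrt d$. The constant $G$ will affect only the number of samples per round.

If the clients' parameters have law $\cN(y,\Sigma)$, their expected mean loss is
\[
F_\Sigma(y)=\E F(y+\Sigma^{1/2}z).
\]
For $\Sigma\succ0$ this function is convex, $P$-Lipschitz and differentiable, with $\nabla F_\Sigma(y)=\E\nabla F(y+\Sigma^{1/2}z)$. By Jensen's inequality it increases with $\Sigma$, so
\begin{equation}\label{eq:sandwich}
F\le F_\Sigma\le F+W\rho\qquad\text{if }\Sigma\preceq\rho^2I.
\end{equation}
We use two known results.

\begin{lemma}\label{lem:centroid}
(\cite[Lemma 5.12]{lv}) A closed halfspace that contains the centroid of a log-concave probability density has probability at least $1/e$.
\end{lemma}

\begin{lemma}\label{lem:sidak}
(\v{S}id\'ak \cite{sidak}) If $\nu$ is a centered Gaussian measure and $S_j=\{u:|\ip{g_j}{u}|\le r_j\}$, then $\nu(\bigcap_jS_j)\ge\prod_j\nu(S_j)$.
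\end{lemma}

\subsection{Problem Formulation}
Let $w^*$ minimize $F$ over $\{\|w\|\le Q\}$, and put $F^*=F(w^*)$. Given $P,Q,W$ and $0<\eps\le PQ$, the server must find $\hat w\in\R^d$ with $F(\hat w)\le F^*+\eps$. We write $\kappa=PQ/\eps$.

In each round the server broadcasts $O(d)$ numbers. From the broadcasts so far and private randomness, client $i$ forms $B\ge1$ parameters $w_i^{(1)},\dots,w_i^{(B)}$. The server receives only
\begin{equation}\label{eq:agg}
g=\frac1{NB}\sum_{i=1}^N\sum_{j=1}^B\nabla F_i(w_i^{(j)}).
\end{equation}
As in the mean-field update of \cite{fedagg}, local epochs move along broadcast directions and use no local gradient. Our objective is to minimize the number of rounds. Computation at the server is not charged.

\section{Analysis of Adaptive Learning Rate}\label{sec:rate}

\subsection{Decentralized Learning Rate for Each Client}
Suppose the population has law $\cN(y,\Sigma)$ and the aggregated gradient is $g\ne0$. The vectors $g$ and $y$ play the roles of the two mean-field terms of \cite{fedagg}. Put
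\begin{equation}\label{eq:aq}
a=g/\|g\|_\Sigma,\qquad q=\Sigma a.
\end{equation}
Client $i$ moves from $w_i$ to $w_i-\eta q$ and chooses $\eta\in\R$ to minimize
\[
U_i(\eta)=\tfrac12\eta^2+\tfrac12\|w_i-\eta q-y\|_{\Sigma^{-1}}^2 .
\]
This is the one-epoch cost of \cite{fedagg} with equal weights and a normalized gradient, in coordinates that make the population isotropic.

\begin{theorem}\label{thm:rate}
(Closed-Form Learning Rate) Let $\Sigma\succ0$. The minimizer of $U_i$ is
\begin{equation}\label{eq:eta}
\eta_i=\tfrac12\ip{a}{w_i-y}.
\end{equation}
If $w_i\sim\cN(y,\Sigma)$, then $w_i-\eta_iq\sim\cN(y,\Sigma^+)$, where
\begin{equation}\label{eq:cov}
\Sigma^+=\Sigma-\tfrac34qq^\top\succ0,\qquad\det\Sigma^+=\tfrac14\det\Sigma .
\end{equation}
\end{theorem}

\begin{IEEEproof}
We have $\ip aq=1$, so $U_i'(\eta)=2\eta-\ip a{w_i-y}$. The update multiplies the deviation $w_i-y$ by $I-\frac12qa^\top$, whose determinant is $\frac12$. The new covariance is
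\[
(I-\tfrac12qa^\top)\Sigma(I-\tfrac12aq^\top)=\Sigma-qq^\top+\tfrac14qq^\top ,
\]
as claimed.
\end{IEEEproof}

The rate \eqref{eq:eta} can have either sign. In \cite{fedagg} all clients begin a round at the same point, so a rule of this kind gives them all the same rate. We scatter them first, for the following reason.

\begin{theorem}\label{thm:descent}
(Descent Without Smoothness) Under Assumption~\ref{as:convex}, for every $\Sigma\succ0$, $g\neq0$, $y\in\R^d$ and $c>0$,
\begin{align}
F_{\Sigma^+}(y-cq)\le{}&F_\Sigma(y)-c\ip{\nabla F_\Sigma(y)}q\nonumber\\
&+P\|q\|c^2e^{-3/(8c^2)} .\label{eq:descent}
\end{align}
\end{theorem}

\begin{IEEEproof}
Put $b=\frac{\sqrt3}2q$ and $r=\frac2{\sqrt3}c$, so that $\Sigma=\Sigma^++bb^\top$ and $rb=cq$. The function $h(s)=F_{\Sigma^+}(y+sb)$ is convex and $P\|b\|$-Lipschitz. Let $s\sim\cN(0,1)$, with density $\varphi$. Then $\E h(s)=F_\Sigma(y)$, and integration by parts gives
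\[
\E[s\,h(s)]=\E h'(s)=\ip{\nabla F_\Sigma(y)}b .
\]
Thus the first two terms on the right of \eqref{eq:descent} equal $\E[(1-rs)h(s)]$. The left side is $h(-r)$.

Let $\tilde h(s)=h(s)-h(-r)-h'(-r)(s+r)$, so that $0\le\tilde h(s)\le2P\|b\||s+r|$. Since $\E(1-rs)=1$ and $\E[(1-rs)(s+r)]=0$,
\begin{align*}
&\E[(1-rs)h(s)]-h(-r)=\E[(1-rs)\tilde h(s)]\\
&\qquad\ge-2P\|b\|\int_{1/r}^\infty(rs-1)(s+r)\varphi(s)\,ds .
\end{align*}
The integrand is the derivative of $-r(s+r)\varphi(s)+\ell(s)$, with $\ell(s)=\varphi(s)$. Hence the integral equals $(1+r^2)\varphi(1/r)-\varphi(1/r)=r^2\varphi(1/r)$. Finally,
\[
2\|b\|r^2\varphi(1/r)=\tfrac4{\sqrt{6\pi}}\|q\|c^2e^{-3/(8c^2)},
\]
and $4<\sqrt{6\pi}$.
\end{IEEEproof}

Take $\Sigma=\rho^2I$ and $g=\nabla F_\Sigma(y)$. Translating the population guarantees a decrease of order $\rho\|g\|^2/P$, and the example $F(w)=P|w|$ shows that this cannot be improved. With the client-specific rates, the decrease is about $c\rho\|g\|$. The last term of \eqref{eq:descent} is negligible already for $c$ of order $(\log\kappa)^{-1/2}$. The gain is therefore large when the clients' gradients mostly cancel.

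\subsection{Update of the Mean-Field Terms}
Contractions use up the drift, so they cannot do all the work. The server also maintains a polyhedron $\cK$ of candidate solutions. It moves the population slightly toward a centroid of $\cK$ and observes the aggregated gradient. If Theorem~\ref{thm:descent} predicts enough descent, it \emph{contracts} the population. Otherwise it \emph{cuts} $\cK$.

Fix
\[
c=(3\ln(8\kappa))^{-1/2}<\tfrac12 .
\]
FedShrink starts from $x=0$ and runs Algorithm~\ref{alg:phase} with $\Delta=2^j\eps$ for $j=\lfloor\log_2\kappa\rfloor,\dots,1,0$. Each phase starts from the output of the previous one, and $\hat w$ is the last output. A phase uses
\begin{equation}\label{eq:param}
\rho=\frac{\Delta}{4W},\quad k=\Big(\frac Q{c\rho}\Big)^{2/3},\quad\mu=\cN\Big(0,\frac{Q^2}{4k}I\Big).
\end{equation}
Since $\Delta\le PQ$ and $W\ge P$, we have $\rho\le Q/4$ and $k\ge4$.

\begin{algorithm}[t]
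\caption{One round at client $i$}\label{alg:client}
\begin{algorithmic}[1]
\State \textbf{Input:} $y$, $\rho$ and the list $(a_l,q_l)_{0\le l<L}$.
\For{each of $B$ independent samples}
\State Draw $w_{i,0}\sim\cN(y,\rho^2I)$
\For{$l=0$ to $L-1$}
\State $\eta_{i,l}=\frac12\ip{a_l}{w_{i,l}-y}$
\State $w_{i,l+1}=w_{i,l}-\eta_{i,l}\,q_l$
\EndFor
\State Evaluate $\nabla F_i(w_{i,L})$
\EndFor
\State Submit the mean of the $B$ gradients for aggregation
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{One phase of FedShrink at the server}\label{alg:phase}
\begin{algorithmic}[1]
\State \textbf{Input:} $x$, $\Delta$. Set $\rho,k,\mu$ by \eqref{eq:param}.
\State $\Sigma=\rho^2I$, $\cK=\R^d$, $L=0$
\For{$t=1,2,\dots$}
\State $v^t=$ centroid of $\mu$ conditioned on $\cK$
\State $y^t=(kx+v^t)/(k+1)$
\State Run Algorithm~\ref{alg:client} at $y^t$ and receive $g^t$ as in \eqref{eq:agg}
\If{a probability vector $\lambda\in\R^t$ satisfies \eqref{eq:test}}
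\State \Return $\sum_{s\le t}\lambda_sy^s$
\EndIf
\State Compute $a,q$ from $g^t,\Sigma$ by \eqref{eq:aq}; set $x'=y^t-cq$
\If{$\ip{g^t}{x-x'}\ge\Delta/(2k)$}\Comment{contract}
\State $(a_L,q_L)=(a,q)$, \ $L\gets L+1$
\State $x\gets x'$, \ $\Sigma\gets\Sigma-\frac34qq^\top$
\State \textbf{if} $L\ge9k$ \textbf{then return} $x$
\Else\Comment{cut}
\State $\cK\gets\cK\cap\{u:\ip{g^t}{u-v^t}\le0\}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The stopping test is
\begin{equation}\label{eq:test}
\max_{\|w\|\le Q}\ \sum_{s\le t}\lambda_s\ip{g^s}{y^s-w}\le\frac\Delta2 .
\end{equation}
It succeeds whenever $g^t=0$, so \eqref{eq:aq} is well defined when it is used. By Theorem~\ref{thm:rate}, the parameters $w_{i,L}$ in round $t$ have law $\cN(y^t,\Sigma_t)$, where $\Sigma_t\preceq\rho^2I$ is the value of $\Sigma$ at the start of that round.

\begin{remark}
In a round the server broadcasts $y^t$ and at most one new pair $(a,q)$, and it receives one vector. The clients store the list of pairs. No matrix or loss value is transmitted.
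\end{remark}

\section{Convergence Analysis}\label{sec:conv}

The first two propositions are geometric. They hold for arbitrary vectors $g^t$. The first shows that a contraction costs only a constant factor in our lower bound on the mass of $\cK$, while a cut removes a constant fraction of that mass.

\begin{proposition}\label{prop:mass}
(Remaining Mass) At the start of any round, after $L$ contractions and $n$ cuts in the current phase,
\[
e^{-2k}\,2^{-L}\,(0.95)^n\le\mu(\cK)\le(1-1/e)^n .
\]
\end{proposition}

\begin{proposition}\label{prop:length}
(Length of a Phase) A phase has at most $30k$ rounds. If its input has norm at most $4Q$, then so do every $x$, every $y^t$ and the output, and $\|x'-x\|\le8Q/k$ whenever $x'$ is computed.
\end{proposition}

Both are proved in Appendix~\ref{app:geom}. The loss enters only through the accuracy condition
\begin{equation}\label{eq:acc}
\|g^t-\nabla F_{\Sigma_t}(y^t)\|\le\frac{\eps}{64Q}.
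\end{equation}

\begin{proposition}\label{prop:progress}
(Progress of a Phase) Suppose Assumptions~\ref{as:convex} and \ref{as:width} hold, and \eqref{eq:acc} holds in every round of a phase. If the input satisfies $\|x\|\le4Q$ and $F(x)\le F^*+2\Delta$, then the output has loss at most $F^*+\Delta$.
\end{proposition}

The proof is in Appendix~\ref{app:progress}. Summing over the phases gives the main result.

\begin{theorem}\label{thm:main}
(Convergence Rate) Under Assumptions~\ref{as:convex}--\ref{as:width}, FedShrink stops after at most
\[
T=300\,\Big(\frac{WQ}\eps\Big)^{2/3}\ln^{1/3}(8\kappa)
\]
rounds. If \eqref{eq:acc} holds in every round, even with adversarial errors, then $F(\hat w)\le F^*+\eps$ and $\|\hat w\|\le4Q$. For $p\in(0,1)$, the averages \eqref{eq:agg} satisfy this condition with probability at least $1-p$ whenever
\begin{equation}\label{eq:cohort}
NB\ge\Big(\frac{64GQ}{\eps}\Big)^2\Big(1+\sqrt{2\ln(T/p)}\Big)^2 .
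\end{equation}
\end{theorem}

\begin{corollary}\label{cor:cases}
Under Assumptions~\ref{as:convex} and \ref{as:local}, Theorem~\ref{thm:main} applies with $T=300\,r^{1/3}\kappa^{2/3}\ln^{1/3}(8\kappa)$ in each of these cases:
\begin{enumerate}
\item $r=d$, with no further assumption;
\item $F$ is an average of $P$-Lipschitz functions, each depending on at most $r\ge1$ linear forms;
\item $F$ is an average of maxima of at most $m\ge2$ affine functions with slopes of norm at most $P$, and $r=2\ln m$.
\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:main}. Case 2 with $r=1$ covers the hinge loss and the absolute loss with bounded features, for any dimension and any number of samples per client.

\begin{remark}
(Costs Other Than Rounds) With enough clients, $B=1$ suffices. When $G=P$ and $W=P\sqrt d$, the total number of gradient evaluations is $\tilde O(d^{1/3}\kappa^{8/3})$. This exceeds the $\tilde O(d^{1/3}\kappa^{2/3}+\kappa^2)$ of \cite{resque}, which uses individual gradients. We also assume that the server computes exact centroids. By symmetry each lies in the span of the aggregated gradients received so far.
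\end{remark}

\section{Lower Bounds}\label{sec:lower}

In this section all clients hold the same loss. We first allow the algorithm to see everything that the clients compute. A \emph{$K$-parallel algorithm} submits $K$ arbitrary points per round and receives the value and the least-norm subgradient of $F$ at each.

\begin{theorem}\label{thm:lower}
(All Parallel Algorithms) Let $n,K\ge1$ be integers, put $\ell=\ln(4n^2K)$, and suppose
\[
64n\le\kappa^2,\quad20n^{3/2}\sqrt\ell\le WQ/\eps,\quad d\ge256n^3\ell .
\]
For every randomized $K$-parallel algorithm with fewer than $n$ rounds, there is an $F$ satisfying Assumptions~\ref{as:convex} and \ref{as:width} for which $F(\hat w)>F^*+\eps$ with probability at least $1/2$.
\end{theorem}

The proof, in Appendix~\ref{app:lower}, adapts Nemirovski's construction \cite{nem94}. Suppose the dimension is unrestricted and the batch size is a sufficiently large polynomial in $\kappa$. Then Theorems~\ref{thm:main} and \ref{thm:lower}, together with subgradient descent, give the round complexity
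\[
\tilde\Theta\big(\min\{\kappa^2,(WQ/\eps)^{2/3}\}\big),
\]
whether the server sees the individual gradients or only their average.

We next fix the dimension and isolate the role of the learning rates.

\begin{definition}\label{def:protocol}
(Mean-Field Protocol) Fix a constant $A\ge2$. In round $t$, a deterministic server uses the earlier answers to choose a subspace $V_t\supseteq V_{t-1}$ of dimension at most $t$, a number $\sigma_t>0$, and the law of a random vector $\xi\in V_t$. A client's parameter is
\[
w=\xi+\sigma_t\Pi_tz,
\]
where $\Pi_t$ projects onto $V_t^\perp$ and $z$ is independent of $\xi$. The answer is an adversarially chosen vector within $Pd^{-A}$ of the expected subgradient of $F$ at $w$. The protocol has \emph{common learning rates} if in every round $w\sim\cN(y^t,\sigma_t^2I)$ for some $y^t\in V_t$.
\end{definition}

The definition covers clients that start from an isotropic Gaussian perturbation and move along directions in $V_t$, at rates that depend arbitrarily on their inner products with $V_t$. If all clients take the same steps, the population stays isotropic, as in Gaussian randomized smoothing. FedShrink is a mean-field protocol, with $V_t$ the span of the earlier aggregated gradients. It tolerates the permitted error when $d\ge\max\{64,\kappa\}$.

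\begin{theorem}\label{thm:sep}
(Value of Client-Specific Rates) Let $d$ be sufficiently large in terms of $A$. Suppose a mean-field protocol reaches accuracy $\eps$ within $T$ rounds for every $F$ satisfying Assumption~\ref{as:convex}.
\begin{enumerate}
\item If $d^{1/4}\le\kappa\le d$, then
\[
T=\Omega\big(d^{1/3}\kappa^{2/3}/\ln^{1/3}d\big).
\]
\item If $d^{1/4}\le\kappa\le d^{7/8}$ and the protocol has common learning rates, then
\[
T=\Omega\big(d^{3/10}\kappa^{4/5}/\ln^{13/10}d\big).
\]
\end{enumerate}
The implied constants depend only on $A$.
\end{theorem}

The proof is in Appendix~\ref{app:sep}. Up to logarithms, common rates are slower than FedShrink by a factor of at least $(\kappa/d^{1/4})^{2/15}$ in this range. This holds for any deterministic choice of momentum, line search and smoothing radii.

\section{Conclusion}\label{sec:concl}
For convex Lipschitz losses, one accurate aggregated gradient per round suffices for $\tilde O(d^{1/3}\kappa^{2/3})$ rounds. The method creates client drift and then spends it through client-specific learning rates. Among mean-field protocols, in the ranges of Theorem~\ref{thm:sep}, this rate is nearly optimal and common learning rates are slower. We have not proved optimality in a fixed dimension for randomized servers or for arbitrary client distributions. It also remains open whether the same round bound can be reached from averages with the total number of gradient evaluations of \cite{resque}.

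\appendices

\section{Proofs of Propositions~\ref{prop:mass} and \ref{prop:length}}\label{app:geom}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:mass}]
The restriction of $\mu$ to a convex set is log-concave, and every cut passes through its centroid. By Lemma~\ref{lem:centroid}, a cut keeps a fraction of the mass between $1/e$ and $1-1/e$. This proves the upper bound.

The lower bound is trivial in the first round. In a later round, the test \eqref{eq:test} has just failed for every $\lambda$. By the minimax theorem there is a point $w$ with $\|w\|\le Q$ and
\[
\ip{g^s}{y^s-w}>\Delta/2\qquad\text{for all earlier rounds }s .
\]
Suppose round $s$ was a cut. In that round $k(x-x')=y^s-v^s+kcq$ and $\ip{g^s}q=\|g^s\|_{\Sigma_s}$. Since the contraction test failed,
\[
\ip{g^s}{y^s-v^s}+kc\|g^s\|_{\Sigma_s}<\Delta/2 .
\]
The current covariance satisfies $\Sigma\preceq\Sigma_s$. Subtracting the two inequalities therefore gives
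\[
\ip{g^s}{w-v^s}<-kc\|g^s\|_\Sigma .
\]
Hence $w+S\subseteq\cK$, where
\[
S=\{u:|\ip{g^s}u|\le kc\|g^s\|_\Sigma\ \text{for every cut }s\}.
\]

We bound $\mu(w+S)$ in three steps. Put $\omega^2=Q^2/(4k)$. First, $S=-S$, so
\[
\mu(w+S)=e^{-\frac{\|w\|^2}{2\omega^2}}\int_S\cosh\frac{\ip wu}{\omega^2}\,d\mu(u)\ge e^{-2k}\mu(S).
\]
Second, \eqref{eq:param} gives $\omega=kc\rho/2$. Let $\nu=\cN(0,(kc/2)^2\Sigma)$. We have $\Sigma\preceq\rho^2I$ and, by \eqref{eq:cov}, $\det\Sigma=4^{-L}\rho^{2d}$. So the density of $\mu$ is everywhere at least $2^{-L}$ times that of $\nu$, and $\mu(S)\ge2^{-L}\nu(S)$.

Third, under $\nu$ each of the $n$ slabs defining $S$ has half-width two standard deviations, and thus probability above $0.95$. Lemma~\ref{lem:sidak} gives $\nu(S)\ge(0.95)^n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:length}]
At the start of each round $L<9k$. Since $\ln\frac{0.95}{1-1/e}>0.4$, Proposition~\ref{prop:mass} yields
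\[
0.4\,n\le2k+L\ln2\le8.24k .
\]
Thus $n\le20.6k$. As $k\ge4$, the index of the round is $L+n+1\le30k$.

The same bounds give $\ln(1/\mu(\cK))\le10k$. For the centroid $v$, Jensen's inequality gives
\[
e^{\|v\|^2/\omega^2}\le\frac1{\mu(\cK)}\int_{\R^d}e^{\ip vu/\omega^2}d\mu(u)=\frac{e^{\|v\|^2/(2\omega^2)}}{\mu(\cK)} .
\]
So $\|v\|^2\le20k\omega^2=5Q^2$, and $\|v\|\le3Q$.

Next, $\|q\|^2=a^\top\Sigma^2a\le\rho^2$, and $(k+1)c\rho=(k+1)k^{-3/2}Q\le Q$. The point $\tilde v=v-(k+1)cq$ therefore has norm at most $4Q$. We have
\[
y=\frac{kx+v}{k+1},\qquad x'=\frac{kx+\tilde v}{k+1}.
\]
By induction all $x$ and $y$, and hence the output, have norm at most $4Q$. Finally, $\|x'-x\|=\|\tilde v-x\|/(k+1)\le8Q/k$.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:progress}}\label{app:progress}

\begin{IEEEproof}
Suppose first that the phase ends through \eqref{eq:test}. For each round $s$, we use \eqref{eq:sandwich}, convexity, \eqref{eq:acc} and $\|y^s-w^*\|\le5Q$ to get
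\begin{align*}
F(y^s)-F^*&\le F_{\Sigma_s}(y^s)-F_{\Sigma_s}(w^*)+\Delta/4\\
&\le\ip{g^s}{y^s-w^*}+5\eps/64+\Delta/4 .
\end{align*}
Average with the weights $\lambda_s$. By convexity and $\eps\le\Delta$, the error of the output is at most $\Delta/2+5\Delta/64+\Delta/4\le\Delta$.

Otherwise the phase ends after at least $9k$ contractions. We follow the quantity $F_\Sigma(x)$. It starts at no more than $F^*+9\Delta/4$ by \eqref{eq:sandwich}, and cuts do not change it. In a contraction, the last term of \eqref{eq:descent} is at most
\[
P\,c\rho\,(8\kappa)^{-9/8}\le P\cdot\frac Qk\cdot\frac1{8\kappa}=\frac\eps{8k}.
\]
Convexity gives $F_\Sigma(y)\le F_\Sigma(x)+\ip{\nabla F_\Sigma(y)}{y-x}$. Combining this with Theorem~\ref{thm:descent}, the contraction test, \eqref{eq:acc} and Proposition~\ref{prop:length},
\begin{align*}
F_{\Sigma^+}(x')-F_\Sigma(x)&\le\ip{\nabla F_\Sigma(y)}{x'-x}+\frac\eps{8k}\\
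&\le-\frac\Delta{2k}+\frac\eps{64Q}\cdot\frac{8Q}k+\frac\eps{8k}\le-\frac\Delta{4k}.
\end{align*}
After at least $9k$ contractions, $F(x)\le F_\Sigma(x)\le F^*$.
\end{IEEEproof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:cases}}\label{app:main}

\begin{IEEEproof}
By Proposition~\ref{prop:length}, the number of rounds is at most
\[
30\sum_{j\ge0}\Big(\frac{4WQ}{c\,2^j\eps}\Big)^{2/3}
=\frac{30\cdot48^{1/3}}{1-2^{-2/3}}\Big(\frac{WQ}\eps\Big)^{2/3}\ln^{1/3}(8\kappa),
\]
and the constant is below $300$. In the first phase $F(0)-F^*\le PQ\le2\Delta$. Propositions~\ref{prop:length} and \ref{prop:progress} then apply to each phase in turn, and the last phase has $\Delta=\eps$.

Given the past, the $NB$ gradients of a round exist almost surely, are independent, and have norm at most $G$. Their average has mean $\nabla F_{\Sigma_t}(y^t)$. The norm of its error has expectation at most $G/\sqrt{NB}$, and one sample changes that norm by at most $2G/(NB)$. By the bounded-differences inequality, the error exceeds
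\[
\frac G{\sqrt{NB}}\Big(1+\sqrt{2\ln(T/p)}\Big)
\]
with probability at most $p/T$. A union bound and \eqref{eq:cohort} complete the proof of the theorem.

For cases 1 and 2 of the corollary, let $f$ be $P$-Lipschitz and depend only on an orthogonal projection $\Pi$ of rank at most $r$. Then $\E f(x+\rho z)-f(x)\le P\rho\,\E\|\Pi z\|\le P\rho\sqrt r$. In case 3, a maximum with slopes $b_j$ increases in expectation by at most $\rho\,\E\max_j\ip{b_j}z\le P\rho\sqrt{2\ln m}$. So $W=P\sqrt r$ is valid in all three cases.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{IEEEproof}
Let $u_1,\dots,u_n$ be uniformly random orthonormal vectors. Put $h=4\eps\sqrt n/Q$ and $\tau=4\sqrt{\ell/d}\le1/(4n^{3/2})$. Define
\begin{align*}
f_j(x)&=h\big[\ip{u_j}x+(n+1-j)\tau(\|x\|+Q)\big],\\
F^{(t)}&=\max\{-2\eps,f_1,\dots,f_t\},\qquad F=F^{(n)} .
\end{align*}
The function $F$ is convex, with Lipschitz constant at most $2h\le P$. Moreover,
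\[
F(x+e)-F(x)\le h\sum\nolimits_j|\ip{u_j}e|+hn\tau\|e\| .
\]
Assumption~\ref{as:width} follows, because $hn(1+\tau\sqrt d)\le5hn\sqrt\ell\le W$. At $x=-Q\sum_ju_j/\sqrt n$, each $f_j$ is at most $-4\eps+8\eps n^{3/2}\tau\le-2\eps$. Hence $F^*=-2\eps$.

Consider a modified run in which round $t$ is answered using $F^{(t)}$, and regard the output as a query of round $n$. A query $x$ of round $t$ depends only on $u_1,\dots,u_{t-1}$ and the algorithm's randomness. Given these, each $u_j$ with $j\ge t$ is uniform on the unit sphere of a space of dimension at least $d/2$. The spherical cap bound gives
\[
\Pr\big(|\ip{u_j}x|>\tau\|x\|/2\big)\le2e^{-d\tau^2/16}=\frac1{2n^2K}.
\]
With probability at least $1/2$, none of these at most $n^2K$ events occurs.

In that case $f_t(x)>f_j(x)$ for every query $x$ of round $t$ and every $j>t$. So $F=F^{(t)}$ near $x$, and the modified run coincides with the true run. Also $F(\hat w)\ge f_n(\hat w)>0$. Averaging over the vectors $u_j$ gives one function on which the algorithm fails with probability at least $1/2$.
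\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

Put $m=\lceil d/2\rceil$. We construct functions $H(x,\zeta)$ of $x\in\R^R$ and $\zeta\in\R^m$, with the coordinates of $x$ listed first. Call a random point \emph{$J$-admissible} if, for some $\sigma>0$, its coordinates after the first $J$ are independent $\cN(0,\sigma^2)$ variables that are independent of the first $J$.

\begin{lemma}\label{lem:adv}
Let $R\le d/5$ and $M$ be positive integers. Let $H$ be convex and $5$-Lipschitz, and suppose:
\begin{enumerate}
\item[(i)] $H\le-10/\kappa$ at some unit vector, and $H\ge0$ whenever $x_R=0$;
\item[(ii)] if $J+M<R$ and $X$ is $J$-admissible, then $H$ is almost surely differentiable at $X$, and the part of $\E\nabla H(X)$ after the first $J+M$ coordinates has norm at most $d^{-A}$.
\end{enumerate}
Then every mean-field protocol needs at least $R/M$ rounds. For common learning rates, it suffices to have (ii) for Gaussian $X$ with covariance $\sigma^2I$.
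\end{lemma}

\begin{IEEEproof}
Suppose $TM<R$. We use $F(w)=\frac{PQ}5H(U^\top w/Q)$ and choose the $R+m$ orthonormal columns of $U$ during the run. In round $t$, after seeing $V_t$, we choose the next $M$ columns orthogonal to $V_t$. After the output, we choose the remaining columns orthogonal to $V_T$ and to $\hat w$. There is room, since $T+1+R+m\le2R+m\le d$.

All columns chosen in round $t$ or later are orthogonal to $V_t$. Therefore the point $X=U^\top w/Q$ of round $t$ is $(t-1)M$-admissible, and its law does not depend on those columns. With common rates it is an isotropic Gaussian. We answer with $\frac P5U\,\E\nabla H(X)$, keeping only the first $tM$ columns. This answer is determined at round $t$, and by (ii) it is within the permitted error.

Column $R$ is orthogonal to $\hat w$. By (i), $F(\hat w)\ge0$ and $F^*\le-2\eps$.
\end{IEEEproof}

In both constructions, let
\[
\theta=\|\zeta\|/\sqrt m,\qquad\Lambda=C\sqrt{\ln d},
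\]
where $C\ge10^4$ is large in terms of $A$. The function $H$ will depend on $\zeta$ only through $\theta$. By symmetry, the $\zeta$-part of $\E\nabla H(X)$ then vanishes for admissible $X$. The chi-squared tail bounds give $\sigma/2<\theta<2\sigma$ except with probability $2e^{-m/4}$. We call a probability \emph{negligible} if it is at most $d^{-A}/10$.

\subsection{Arbitrary Learning Rates}
Let $R=\lfloor d^{1/3}\kappa^{2/3}/(100\Lambda^{2/3})\rfloor$ and $h=10\sqrt R/\kappa$. Define
\[
H=\max\Big\{-\frac{10}\kappa,\ \max_{j\le R}h\big[-x_j+(R-j)\Lambda\theta\big]\Big\}.
\]
For $d^{1/4}\le\kappa\le d$ we have $R\le d/100$, $h\le1$ and $hR\Lambda/\sqrt m\le1$. So $H$ is convex and $2$-Lipschitz. The point $x=R^{-1/2}\mathbf 1$, $\zeta=0$ and the piece $j=R$ give (i).

At a $J$-admissible point, ties between pieces have probability zero. Outside an event of negligible probability, $\theta>\sigma/2$ and $|x_j|<\Lambda\sigma/4$ for all $j>J$. Piece $J+1$ then exceeds all later pieces, so (ii) holds with $M=1$. Lemma~\ref{lem:adv} gives $T\ge R$, which proves part 1.

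\subsection{Common Learning Rates}
Let $M$ be the least even integer above $C\ln d$, and put
\[
n=\Big\lfloor\frac{\sqrt m}\Lambda\Big\rfloor,\quad b=\Big\lfloor\Big(\frac\kappa{100\sqrt n}\Big)^{4/5}\Big\rfloor,\quad\beta=\frac1{10\,b^{1/4}} .
\]
For $d^{1/4}\le\kappa\le d^{7/8}$ we have $b\ge1$ and $R:=nb\le d/39$. Split $x$ into $n$ consecutive blocks $(x_{i,1},\dots,x_{i,b})$. Define
\begin{align*}
f_i={}&\frac1{\sqrt b}\Big[\sum_{j=1}^{b-1}\max\{|x_{i,j}-x_{i,j+1}|,\theta\}-\beta x_{i,1}\Big]\\
&+(n-i)\Lambda\theta,\\
H={}&\max\{-10/\kappa,\ f_1,\dots,f_n\}.
\end{align*}
Each $f_i$ is convex. It is $2.1$-Lipschitz in its own block and $2$-Lipschitz in $\zeta$, so $H$ is $5$-Lipschitz. At $x=R^{-1/2}\mathbf 1$, $\zeta=0$, we have
\[
f_i=-\frac1{10\,b^{5/4}\sqrt n}\le-\frac{10}\kappa .
\]
If $x_{n,b}=0$, the sum in $f_n$ is at least $|x_{n,1}|$, and $f_n\ge0$. This proves (i).

For (ii), let $X=y+\sigma z$, where $y$ is supported on the first $J$ coordinates. The $f_i$ are positively homogeneous, and the constant piece plays no role below. So we may take $\sigma=1$. Let $i$ be the block that contains coordinate $J+1$. Then $y_{i,b}=0$, and $y$ vanishes on all later blocks.

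\emph{Step 1: later blocks are inactive.} Condition on $\theta\in(1/2,2)$, and put
\[
\psi(t)=\E\max\{|t+Z|,\theta\},\qquad Z\sim\cN(0,2).
\]
This function is even and convex. Let $\pi_Z$ be the density of $Z$. Since $\max\{|u|,\theta\}=\frac12(|u-\theta|+|u+\theta|)$, for $t\in[0,1]$ we have
\[
\psi''(t)=\pi_Z(t-\theta)+\pi_Z(t+\theta)\ge\pi_Z(2)>0.1 .
\]
Because $\beta\le0.1$, the minimum of $\psi(t)-\beta t$ is attained in $[0,1]$. Consequently
\[
\psi(t)-\psi(0)-\beta t\ge-5\beta^2\qquad\text{for all }t\in\R .
\]
Put $t_j=y_{i,j}-y_{i,j+1}$, so that $y_{i,1}=\sum_jt_j$. For $i'>i$,
\begin{align*}
\E[f_i-f_{i'}\mid\theta]&\ge\frac1{\sqrt b}\sum_{j}\big[\psi(t_j)-\psi(0)-\beta t_j\big]+\Lambda\theta\\
&\ge-5\beta^2\sqrt b+\frac\Lambda2=\frac\Lambda2-\frac1{20}\ge\frac\Lambda3 .
\end{align*}
Given $\theta$, the difference $f_i-f_{i'}$ is $3$-Lipschitz in the two blocks. By Gaussian concentration it is nonpositive with probability at most $e^{-\Lambda^2/162}$. A union bound shows that, outside an event of negligible probability, $\nabla H(X)$ vanishes on all blocks after $i$.

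\emph{Step 2: distant coordinates of block $i$ cancel.} We use a reflection argument, modeled on the cluster reflections of spin systems \cite{wolff}. If block $i$ ends at or before coordinate $J+M$, there is nothing to prove. Otherwise it contains the disjoint pairs
\[
(J+1,J+2),\ \dots,\ (J+M-1,J+M).
\]
Call a pair \emph{small} if both of its entries of $z$ have absolute value below $1/4$. Each pair is small with probability above $0.03$, independently. Let $\mathcal E$ be the event that $\theta>1/2$ and some pair is small. Its complement has probability at most $2e^{-m/4}+0.97^{M/2}$, which is negligible.

On $\mathcal E$, let $\mathcal S$ negate the second entry of the first small pair and all later entries of block $i$. The event $\mathcal E$ and the first small pair depend only on absolute values. So $\mathcal S$ is a measure-preserving involution of $\mathcal E$, and near almost every point it is a fixed change of signs.

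Moreover, $H(y+\mathcal Sz)=H(y+z)$. Indeed, the term of $f_i$ that joins the small pair equals $\theta$ both before and after the change. In each later term both entries change sign, since $y$ vanishes there. The earlier terms, the linear term and the other pieces are untouched.

By the chain rule, for every coordinate $l>J+M$ of block $i$,
\[
\partial_lH(y+\mathcal Sz)=-\partial_lH(y+z)
\]
almost everywhere on $\mathcal E$. Hence $\mathcal E$ contributes zero to these coordinates of $\E\nabla H(X)$.

Since $\|\nabla H\|\le5$, the two negligible events contribute at most $d^{-A}$ in total, which proves (ii). Lemma~\ref{lem:adv} gives
\[
T\ge\frac{nb}M\ge\frac{n^{3/5}(\kappa/100)^{4/5}}{2M}
=\Omega\Big(\frac{d^{3/10}\kappa^{4/5}}{\ln^{13/10}d}\Big).
\]
This proves part 2.\hfill$\blacksquare$

\end{document}
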